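\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lat}{Lat}
\DeclareMathOperator{\Span}{span}

\title{A short proof of the asymptotics for the probability\\
of $n$ equidistant points in high-dimensional lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
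\maketitle

\begin{abstract}
Fix $n\ge3$ and put $m=\binom n2$. Gerdjikov, Minchev and Savov showed that $n$
vectors in $\R^d$, with iid entries from a non-degenerate, finitely supported
lattice law, are equidistant with probability asymptotic to an explicit multiple
of $d^{-(m-1)/2}$ as $d\to\infty$. We give a short, self-contained proof. Passing
from distances to Gromov products turns the underlying lattice into a direct
product, and the covariance determinant follows from one diagonalisation. The same
argument gives their extension to non-degenerate laws on any finite subset of
$\R$, where we correct the printed constant. It also covers infinitely supported
lattice laws with a finite fourth moment and, for finite supports, the Hamming
distance and the $L^p$ distances with $p<\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $n\ge3$ is fixed and $m=\binom n2$. Fill $n$ vectors
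$\bX_1,\dots,\bX_n$ of length $d$ with independent copies of a non-constant random
variable $X$, and write $p_d$ for the probability that their $m$ Euclidean
distances coincide. Suppose that the support of $X$ is finite and is scaled so
that its differences generate $\Z$. With
\[
\sigma^2:=\Var X\quad\text{and}\quad C_1:=\Var\big((X-\E X)^2\big),
\]
Gerdjikov, Minchev and Savov \cite[Theorem 3.3]{GMS} proved that, as $d\to\infty$,
\begin{equation}\label{eq:intro}
p_d\sim\Big(m\,(2\pi d)^{m-1}\,\sigma^{4(m-n)}
\big(4\sigma^4+(n-2)C_1\big)^{n-1}\Big)^{-1/2}.
\end{equation}
They also treated arbitrary finite supports in \cite[Theorem 3.8]{GMS}. We deduce
both results from one formula, Theorem \ref{thm:kernel}. The lattice case is
Theorem \ref{thm:lattice}, in which finiteness of the support is relaxed to
$\E X^4<\infty$. Arbitrary finite supports are the subject of Theorem
\ref{thm:general}, and Remark \ref{rem:correction} explains why the constant
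printed in \cite{GMS} for that case has to be amended.

As in \cite{GMS}, we view $p_d$ as the return probability of a random walk. The
local limit theorem then asks for two quantities: the fundamental volume of the
lattice generated by the steps, and the determinant of their covariance matrix.
These two computations make up most of the proof in \cite{GMS}, which is the only
earlier proof known to us, and they are what we simplify.

The idea for the lattice is visible for $n=3$ and entries
$x_1,x_2,x_3\in\{0,1\}$. In place of the three squared differences, record
\[
\big((x_1-x_3)^2,\ (x_2-x_3)^2,\ 2(x_1-x_3)(x_2-x_3)\big).
\]
A triangle is equilateral exactly when these three quantities, summed over the $d$
coordinates, agree. The inputs $(1,0,0)$, $(0,1,0)$ and $(1,1,0)$ give the outputs
$(1,0,0)$, $(0,1,0)$ and $(1,1,2)$, which generate $\Z\times\Z\times2\Z$. In these
coordinates nothing changes for larger $n$, since further points placed at the
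base point $x_3$ contribute only zeros. The lattice is therefore a direct product,
see Theorem \ref{thm:product}. This replaces the basis indexed by intervals in
\cite[Theorem 2.1]{GMS} and its successive adaptations to differences of
distances, to integer supports and to real supports.

For the determinant, \cite{GMS} borders the covariance matrix, finds an invariant
subspace of dimension $n+1$ and evaluates the determinant there, first with scalar
and then with matrix entries. We diagonalise the covariance of the distances
\emph{before} taking their differences, while it is still symmetric in the $n$
points. Taking differences then contributes a single Jacobian, equal to $\sqrt m$
in the lattice case. The two standard facts that we need, the spectrum of the line
graph of the complete graph and the local limit theorem at the origin, are proved
in the Appendix.

The ingredients have the following origins. Besides the reduction to a random
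walk, we take from \cite{GMS} the use of the line graph and the device of
isolating one coordinate with three configurations
\cite[(2.2) and Lemma 3.6]{GMS}. Our change of coordinates is, up to a factor $2$,
the Gromov product, also called the covariance mapping \cite[Section 5.2]{DL}. For
binary entries, the first assertion of Theorem \ref{thm:product} is the known
parity description of the cut lattice, see \cite[Chapter 25]{DL}. Sorting
covariances by the overlap of index sets goes back to Hoeffding \cite{Hoeffding}.
A closely related walk was analysed by de Launey and Levin \cite{dLL}, and recently
by Davis \cite{Davis}, in order to count partial Hadamard matrices. There the
common distance is prescribed and $n$ may grow with $d$, a regime that we do not
address.

\section{The lattice spanned by the Gromov products}\label{sec:lattice}

A \emph{lattice} in $\R^\ell$ will mean the set of integer combinations of a basis
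of $\R^\ell$. The absolute value of the determinant of that basis is the
\emph{fundamental volume}, written $|\cdot|$. We write $\Lat$ for the additive
group generated by a set of vectors, or by the values of a map.

Let $\Xc$ be a finite or countable set and let $\ell\ge1$. Call
$f:\Xc^2\to\R^\ell$ a \emph{lattice kernel} if
\[
f(x,y)=f(y,x),\qquad f(x,x)=0,\qquad
\text{and $\Lambda:=\Lat f$ is a lattice in $\R^\ell$}.
\]
The example to keep in mind is $f(x,y)=(x-y)^2$ on a set of integers. Vector
values will be needed for supports such as $\{0,1,\sqrt2\}$. Define the (doubled)
Gromov products and the group they generate by
\[
[x,y]_z:=f(x,z)+f(y,z)-f(x,y),\qquad
\Gamma:=\Lat\{[x,y]_z:x,y,z\in\Xc\}.
\]
Since $[x,x]_z=2f(x,z)$, we have $2\Lambda\subseteq\Gamma\subseteq\Lambda$, so
$\Gamma$ is a lattice too.

We index coordinates by the $m$ pairs $ij$ with $1\le i<j\le n$, and write
$a\,e_{ij}$ for the array with entry $a\in\R^\ell$ at $ij$ and zeros elsewhere. To
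$(x_1,\dots,x_n)\in\Xc^n$ we attach three arrays $F$, $G$ and $V$ with entries in
$\R^\ell$:
\begin{equation}\label{eq:FGV}
F_{ij}:=f(x_i,x_j),\qquad
G_{ij}:=\begin{cases}F_{in},&j=n,\\ F_{in}+F_{jn}-F_{ij},&j<n,\end{cases}\qquad
V:=(G_{ij}-G_{12})_{ij\ne12}.
\end{equation}

\begin{theorem}\label{thm:product}
For every lattice kernel and every $n\ge3$,
\[
\Lat G=\Lambda^{n-1}\times\Gamma^{m-n+1}
\quad\text{and}\quad
\Lat V=\Lambda^{n-1}\times\Gamma^{m-n},
\]
where the factors $\Lambda$ belong to the pairs containing $n$.
\end{theorem}

\begin{proof}
We have $G_{in}\in\Lambda$ and, for $j<n$, $G_{ij}=[x_i,x_j]_{x_n}\in\Gamma$. So
$\Lat G$ lies in the first product. Conversely, fix $i<j<n$, and take $x_i=x$,
$x_j=y$ and all other entries equal to $z$. As $[w,z]_z=[z,w]_z=0$ for every $w$,
\[
G=f(x,z)\,e_{in}+f(y,z)\,e_{jn}+[x,y]_z\,e_{ij}.
\]
The choice $y=z$ leaves only the first term, and $x=z$ leaves only the second.
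Hence each of the three terms is in $\Lat G$. Since $n\ge3$, every index below $n$
occurs in some pair $i<j<n$, so these terms generate the product.

Finally, $G_{12}\in\Gamma\subseteq\Lambda$, so the additive map $G\mapsto V$ sends
the first product into the second. The arrays with $G_{12}=0$ show that it is
onto.
\end{proof}

We need one more property of \eqref{eq:FGV}. Each of the linear maps $F\mapsto G$
and $G\mapsto(G_{12},V)$ is triangular with diagonal entries $\pm1$, for a suitable
order of the pairs. If all entries of $F$ equal $a$, then so do those of $G$, and
$(G_{12},V)=(a,0,\dots,0)$. Thus $(G_{12},V)=TF$ for a real $m\times m$ matrix $T$
with
\begin{equation}\label{eq:T}
|\det T|=1\quad\text{and}\quad T\one=(1,0,\dots,0)^t,
\qquad\text{where }\one:=(1,\dots,1)^t.
\end{equation}
Here and below, such matrices act separately on each of the $\ell$ components. If
$P$ consists of the last $m-1$ rows of $T$, then
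\begin{equation}\label{eq:P}
V=PF\quad\text{and}\quad\ker P=\R\one.
\end{equation}

\section{Main results}

We first find the asymptotics for an arbitrary lattice kernel. The statements on
Euclidean distance then follow by evaluating the constants.

\subsection{The case of a lattice kernel}

\begin{theorem}\label{thm:kernel}
Let $n\ge3$, let $X$ be a discrete random variable with set of atoms $\Xc$, and
let $X_i$ and $X_i^{(k)}$ be independent copies of $X$. Let $f:\Xc^2\to\R^\ell$ be
a lattice kernel with $\E\|f(X_1,X_2)\|^2<\infty$, and define the $\ell\times\ell$
matrices
\[
C_1:=\Cov\big(f(X_1,X_2),f(X_1,X_3)\big),\qquad A:=\Var f(X_1,X_2)-2C_1.
\]
As $d\to\infty$, the probability $p_d$ that the $m$ sums
$\sum_{k=1}^d f(X_i^{(k)},X_j^{(k)})$, $1\le i<j\le n$, are all equal satisfies
\begin{equation}\label{eq:kernel}
p_d\sim\frac{|\Gamma|^{m-n}\,|\Lambda|^{n-1}}
{\sqrt{m^\ell\,(2\pi d)^{\ell(m-1)}\,\det(A)^{m-n}\,\det(A+(n-2)C_1)^{n-1}}}.
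\end{equation}
\end{theorem}

\begin{proof}
Evaluate $F$ and $V$ at $(X_1,\dots,X_n)$. By \eqref{eq:P}, $P$ annihilates an
array exactly when all its entries are equal. Therefore $\E V=P\,\E F=0$, and $p_d$
is the probability that $d$ independent copies of $V$ sum to zero. Moreover,
$\P(V=0)\ge\P(X_1=\dots=X_n)>0$. Every point of $\Xc^n$ has positive probability,
so Theorem \ref{thm:product} and the local limit theorem, Proposition
\ref{prop:llt}, give $\det\Var V>0$ and
\begin{equation}\label{eq:llt-applied}
p_d\sim\frac{|\Gamma|^{m-n}\,|\Lambda|^{n-1}}
{\sqrt{(2\pi d)^{\ell(m-1)}\det\Var V}}.
\end{equation}

For two pairs $\alpha$ and $\beta$, the covariance of $F_\alpha$ and $F_\beta$ is
$0$, $C_1$ or $A+2C_1$, according as the pairs share $0$, $1$ or $2$ indices. That
is,
\[
\Cov(F_\alpha,F_\beta)=\delta_{\alpha\beta}A+K_{\alpha\beta}C_1,
\qquad K_{\alpha\beta}:=|\alpha\cap\beta|.
\]
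By Proposition \ref{prop:spectrum}, $\one^\perp$ has an orthonormal basis of
eigenvectors of $K$ whose eigenvalues $\lambda_1,\dots,\lambda_{m-1}$ are $0$, taken
$m-n$ times, and $n-2$, taken $n-1$ times. Let $U$ be the $m\times(m-1)$ matrix with
these columns, and put $W:=U^tF$. Then
$\Cov(W_a,W_b)=\delta_{ab}(A+\lambda_aC_1)$, and so
\[
\det\Var W=\det(A)^{m-n}\det(A+(n-2)C_1)^{n-1}.
\]
As $UU^t$ is the orthogonal projection onto $\one^\perp$ and $P\one=0$, we have
$V=PUU^tF=(PU)W$. By \eqref{eq:T},
\[
T\begin{pmatrix}\one/\sqrt m&U\end{pmatrix}
=\begin{pmatrix}1/\sqrt m&*\\0&PU\end{pmatrix}.
\]
The second factor on the left is orthogonal and $|\det T|=1$, whence
$|\det PU|=\sqrt m$. Since $PU$ acts on each of the $\ell$ components,
$\det\Var V=m^\ell\det\Var W$. Inserting this in \eqref{eq:llt-applied} proves
\eqref{eq:kernel}.
\end{proof}

\subsection{The lattice case}

\begin{theorem}\label{thm:lattice}
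Let $n\ge3$. Let $X$ be a real random variable with $\E X^4<\infty$, and suppose
that the differences of points of its support generate $h\Z$, where $h>0$. Put
$\sigma^2:=\Var X$ and $C_1:=\Var((X-\E X)^2)$. Then, for the Euclidean distance
and as $d\to\infty$,
\begin{equation}\label{eq:lattice}
p_d\sim h^{2(m-1)}\Big(m\,(2\pi d)^{m-1}\,\sigma^{4(m-n)}
\big(4\sigma^4+(n-2)C_1\big)^{n-1}\Big)^{-1/2}.
\end{equation}
\end{theorem}

\begin{remark}
Formula \eqref{eq:intro} is the case $h=1$, a normalisation that is implicit in the
statement of \cite[Theorem 3.3]{GMS}. For $X\sim Ber(1/2)$ we have $h=1$,
$\sigma^2=1/4$ and $C_1=0$, which gives the binary case \cite[Theorem 3.1]{GMS}:
\[
p_d\sim\sqrt{\frac{2^{3m-2n-1}}{m\,(\pi d)^{m-1}}}.
\]
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Take $f(x,y)=(x-y)^2$. The integers $(x-y)/h$ have no common prime factor, so
neither do their squares, and $\Lambda=h^2\Z$. From
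$[x,y]_z=2(x-z)(y-z)\in2h^2\Z$ and $2\Lambda\subseteq\Gamma$ we get
$\Gamma=2h^2\Z$.

With $\xi_i:=X_i-\E X$,
\begin{equation}\label{eq:expand}
f(X_i,X_j)=\xi_i^2+\xi_j^2-2\xi_i\xi_j.
\end{equation}
The products $\xi_i\xi_j$, $i\le j$, are pairwise uncorrelated. Indeed, the squares
are independent. If $i<j$, then any other product omits $\xi_i$ or $\xi_j$, and
averaging over the omitted variable turns $\xi_i\xi_j$ into zero. The constants of
Theorem \ref{thm:kernel} are therefore $C_1=\Var(\xi_1^2)$ and
$A=4\Var(\xi_1\xi_2)=4\sigma^4$. In \eqref{eq:kernel} the factors $2^{m-n}$ cancel,
leaving \eqref{eq:lattice}.
\end{proof}

\subsection{The general case}\label{sec:general}

Now let the support $\Xc$ of $X$ be any finite subset of $\R$ with at least two
points. A translation does not change $p_d$, so we assume that $0\in\Xc$. Following
\cite{GMS}, put
\[
\Xc_1:=\{2xy:x,y\in\Xc\},\qquad \Xc_2:=\Xc_1\cup\{x^2:x\in\Xc\},\qquad
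\ell:=\dim_\Q\Span_\Q\Xc_1,
\]
and fix a $\Q$-linear isomorphism $\varphi:\Span_\Q\Xc_1\to\Q^\ell$. Each
$\varphi(\Xc_i)$ is a finite spanning subset of $\Q^\ell$, so it generates a
lattice, which we denote by $\Lat\Xc_i$.

Let $Y\in\Q^r$ be the coordinate vector of $X$ in a basis $\omega_1,\dots,\omega_r$
of $\Span_\Q\Xc$. In coordinates, multiplication of real numbers becomes the
symmetric bilinear map
\[
u\star v:=\sum_{a,b=1}^r u_av_b\,\varphi(\omega_a\omega_b)\in\R^\ell,
\qquad u,v\in\R^r.
\]

\begin{theorem}\label{thm:general}
Let $n\ge3$ and let $X$ be a non-constant real random variable with finite support,
translated so as to contain $0$. In the notation above, let $\xi_1,\xi_2$ be
independent copies of $Y-\E Y$, and put
\[
B:=\Var(\xi_1\star\xi_2),\qquad C_1:=\Var(\xi_1\star\xi_1).
\]
Then, for the Euclidean distance and as $d\to\infty$,
\begin{equation}\label{eq:general}
p_d\sim\frac{|\Lat\Xc_1|^{m-n}\,|\Lat\Xc_2|^{n-1}}
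{2^{\ell(m-n)}\sqrt{m^\ell\,(2\pi d)^{\ell(m-1)}\,\det(B)^{m-n}\,
\det(4B+(n-2)C_1)^{n-1}}}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:correction}
The power of $d$ and the lattice volumes in \eqref{eq:general} are those of
\cite[Theorem 3.8]{GMS}, but the constant printed there differs in two ways. First,
it treats $X$ as a vector in $\Q^\ell$ and uses the entrywise product in place of
$\star$, so that $B$ becomes the entrywise square of the covariance matrix of that
vector. This cannot hold in general. For the support $\{0,1,\sqrt2,\sqrt3\}$ and the
basis $1,\sqrt2,\sqrt3,\sqrt6$ considered in \cite{GMS}, the last coordinate of $X$
is always zero, and both printed determinants vanish. Second, it has $2^{m-n}$ in
place of $2^{\ell(m-n)}$, which comes from $\det(4B)=4^\ell\det B$. For rational $X$
and the basis $1$, the two formulas coincide.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:general}]
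Take $f(x,y)=\varphi((x-y)^2)$. As $\varphi$ is additive and injective, the event in
Theorem \ref{thm:kernel} is that of equal Euclidean distances. The identities
\[
\varphi(x^2)=f(x,0),\qquad\varphi(2xy)=[x,y]_0
\]
give $\Lat\Xc_2\subseteq\Lambda$ and $\Lat\Xc_1\subseteq\Gamma$. Expanding $(x-y)^2$
and $2(x-z)(y-z)$ gives the reverse inclusions.

Let $\xi_i$ be the centred coordinate vector of $X_i$. Then
$f(X_i,X_j)=(\xi_i-\xi_j)\star(\xi_i-\xi_j)$, so \eqref{eq:expand} holds with $\star$
as the product. The argument after \eqref{eq:expand} uses only bilinearity,
independence and $\E\xi_i=0$. Hence the vectors $\xi_i\star\xi_j$, $i\le j$, are
pairwise uncorrelated, and the constants of Theorem \ref{thm:kernel} are
$C_1=\Var(\xi_1\star\xi_1)$ and $A=4B$. Thus \eqref{eq:kernel} becomes
\eqref{eq:general}.
\end{proof}

\subsection{Other distances}

Let $X$ be non-constant with finite support $\Xc\subset\R$, and let $0<p<\infty$.
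Choose an isomorphism $\varphi$ from $\Span_\Q\{|x-y|^p:x,y\in\Xc\}$ onto some
$\Q^\ell$. Then $f(x,y)=\varphi(|x-y|^p)$ is a lattice kernel, and \eqref{eq:kernel}
gives the asymptotics for the $L^p$ distance, discussed in \cite[Remark 3.5]{GMS}.
If $p$ is an integer and the differences of $\Xc$ generate $\Z$, we may take
$f(x,y)=|x-y|^p$. In that case $\Lambda=\Z$ as before, and $\Gamma=2\Z$ because
$|a|^p\equiv a\pmod 2$ for every integer $a$.

The Hamming distance corresponds to the lattice kernel with $f(x,y)=1$ for
$x\ne y$. Suppose, for example, that $X$ is uniform on $q\ge3$ letters. Three
distinct letters have $[x,y]_z=1$, so $\Gamma=\Lambda=\Z$. Also, $f(X_1,X_2)$ and
$f(X_1,X_3)$ are independent, so $C_1=0$ and $A=(q-1)/q^2$. The probability that
$n$ random $q$-ary words of length $d$ are equidistant is therefore
\[
p_d\sim\frac1{\sqrt m}\left(\frac{q^2}{2\pi(q-1)d}\right)^{(m-1)/2}.
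\]

\appendix
\section{Appendix}

Both propositions below are classical, and so are their proofs. For the first, see
\cite[Section 1.4]{BH} or \cite[Proposition A.1]{GMS}, and for the second,
\cite[Section 7]{Spitzer}.

\subsection*{The spectrum of the line graph}

Recall the $m\times m$ matrix $K=(|\alpha\cap\beta|)_{\alpha,\beta}$. The adjacency
matrix of the line graph of the complete graph on $n$ vertices is $K-2I$.

\begin{proposition}\label{prop:spectrum}
For $n\ge3$, the space $\one^\perp\subset\R^m$ has an orthonormal basis of
eigenvectors of $K$, of which $m-n$ have eigenvalue $0$ and $n-1$ have eigenvalue
$n-2$.
\end{proposition}

\begin{proof}
Let $M$ be the $n\times m$ matrix with $M_{i\alpha}=1$ if $i\in\alpha$ and
$M_{i\alpha}=0$ otherwise. Then $K=M^tM$, while $MM^t=(n-2)I+J$, where $J$ is the
all-ones matrix. The eigenvalues of $MM^t$ are $2n-2$, once, and $n-2$, with
multiplicity $n-1$. So $K$ has these eigenvalues together with $m-n$ zeros. Since
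$K$ is symmetric and $K\one=(2n-2)\one$, the claim follows.
\end{proof}

\subsection*{The local limit theorem}

\begin{proposition}\label{prop:llt}
Let $Z,Z_1,Z_2,\dots$ be iid centred, square-integrable vectors in $\R^N$. Suppose
that $\P(Z=0)>0$ and that the support of $Z$ generates a lattice $L$ in $\R^N$. Then
$\Sigma:=\Var Z$ is positive definite and, as $d\to\infty$,
\[
\P(Z_1+\dots+Z_d=0)\sim\frac{|L|}{\sqrt{(2\pi d)^N\det\Sigma}}.
\]
\end{proposition}

\begin{proof}
Since $Z$ is centred and its support spans $\R^N$, we have
$\theta^t\Sigma\theta=\E\langle\theta,Z\rangle^2>0$ for $\theta\ne0$. Both sides of
the formula are invariant under invertible linear maps, so we may assume that
$L=\Z^N$.

Let $\psi(\theta):=\E e^{i\langle\theta,Z\rangle}$. If $|\psi(\theta)|=1$, then
$e^{i\langle\theta,Z\rangle}$ is almost surely constant, and the constant is $1$
because $\P(Z=0)>0$. Then $\langle\theta,z\rangle\in2\pi\Z$ for all $z$ in the
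support, hence for all $z\in\Z^N$, so $\theta\in2\pi\Z^N$. Thus $|\psi|<1$ on
$[-\pi,\pi]^N\setminus\{0\}$. Near the origin,
$\psi(\theta)=1-\frac12\theta^t\Sigma\theta+o(\|\theta\|^2)$. By compactness, there
is therefore a $c>0$ such that $|\psi(\theta)|\le e^{-c\|\theta\|^2}$ on
$[-\pi,\pi]^N$. Fourier inversion and dominated convergence now give
\begin{align*}
d^{N/2}\,\P(Z_1+\dots+Z_d=0)
&=\frac1{(2\pi)^N}\int_{[-\pi\sqrt d,\,\pi\sqrt d]^N}\psi(s/\sqrt d)^d\,\mathrm ds\\
&\longrightarrow\frac1{(2\pi)^N}\int_{\R^N}e^{-s^t\Sigma s/2}\,\mathrm ds
=\frac1{\sqrt{(2\pi)^N\det\Sigma}}.\qedhere
\end{align*}
\end{proof}

\end{document}
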